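# Classifier Design Given Pathway Knowledge with One Uncertain Parameter: Linear-Space Universality of Steady-State Uncertainty Classes and Worst-Case Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pathway knowledge can enter classifier design as a finite uncertainty class of steady-state distributions. This paper asks how far that approach scales. We study synchronous Boolean networks with $N$ genes and at most two regulators per gene. After every update, each gene is flipped with probability $p\in[p_*,1/200]$, where $p_*>0$ is fixed. One number is unknown: either $p$ itself or a single truth-table entry. We show that every class of $2^m$ distributions that can be sampled in space $O(m)$ and time $2^{O(m)}$ arises from such a network with $N=O(m)$. Up to exponentially small error, one steady-state observation is then equivalent to a constant number of independent draws from a member of the class. Two worst-case lower bounds follow. First, a discretized class needs $2^{\Omega(N)}$ members before selecting its most likely member is appreciably better than guessing, and the regularized maximum-likelihood classifier needs $2^{\Omega(N)}$ sample points with any class. Second, if the unknown number varies between specimens according to an unknown law, even within an exponentially short interval, every classification rule needs $2^{\Omega(N)}$ sample points. The exponents are optimal up to constant factors.

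*Keywords:* Steady-state classifier, uncertainty class, perturbation probability, lower bound, reliable computation

## 1. Introduction

Genomic samples are small, while much is known about the pathways that generate them. Shahrokh Esfahani et al. [1] turn such knowledge into a class of networks [2], and then into a finite class of steady-state distributions. Their regularized maximum-likelihood (RML) classifier shrinks the histogram toward the average of this class. They compare it with a maximum *a posteriori* (MAP) classifier, which selects the most likely member. Related work places a prior on the uncertainty class and constructs that prior from pathways [3, 4].

Two steps in the NF-κB study of [1] prompt our question. The continuous parameter space is replaced by a finite grid. Also, the class is computed with perturbation probability $10^{-3}$, whereas the data are generated with $10^{-5}$. Both steps rely on the steady state varying tamely with the parameters. One might expect sparse regulation and constant noise to guarantee this. Equilibrium models support the expectation: in an Ising model with bounded degree and couplings, the log-probabilities change at rate $O(N)$ in the inverse temperature, so a polynomial grid covers any bounded range.

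We show that regulatory networks have no such guarantee. Even if every truth table is known, and the perturbation probability is known to $\Omega(N)$ binary digits, the remaining uncertainty class can be as complicated as any class generated in linear space. The admissible perturbation probabilities include both values used in [1]. We deduce exponential lower bounds for RML and MAP, and for every rule when specimens are heterogeneous.

The network we construct reads the digits of its own noise level. Extracting digits from the bias of a coin is an established idea, which Aaronson and Drucker [5] use for noiseless space-bounded machines. The difficulty here is to run an $m$-bit computation for $2^{\Theta(m)}$ steps on $O(m)$ noisy genes, starting from an arbitrary state.

Earlier methods give only part of this. Von Neumann's multiplexing [6] repeats each bit $\Theta(m)$ times for so long a computation, and would lead to bounds of the form $2^{\Omega(\sqrt N)}$. The Toom-rule simulation described in [7] has larger overhead. Spielman [8] and Gács [9] reduce the overhead, but guarantee lifetimes subexponential in the number of components. The memories of Taylor [10] and Kuznetsov [11] have constant overhead, but only store information. To our knowledge, constant space overhead and exponential lifetime have not previously been obtained together for general computation. We obtain both by accepting an exponential slowdown, which costs nothing in the steady state. Chaotic parameter dependence is also known for infinite-volume Gibbs measures as the temperature tends to zero [12]; here the noise stays bounded away from zero.

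Section 2 fixes the models, and Section 3 states the universality theorem. Section 4 gives the lower bounds and Section 5 the corresponding upper bounds. Section 6 discusses the scope of the results. Proofs are in the appendices.

Throughout, $\|\cdot\|$ is total variation distance, $\oplus$ is addition modulo 2, and $\triangle$ is symmetric difference. Distances between binary words are Hamming distances, and the *density* of a word is its fraction of ones. A *kernel* $\Phi$ is a randomized map, and $\nu\Phi$ is the law of its output when its input has law $\nu$. We fix $p_*\in(0,1/200)$, on which constants may depend.

## 2. Steady-state uncertainty classes

A *network* on $N$ genes assigns to each gene $i$ a Boolean function $f_i$ of at most two genes. It evolves by

$$X_i(t+1)=f_i(X(t))\oplus\zeta_i(t),\tag{1}$$

where the $\zeta_i(t)$ are independent Bernoulli$(p)$ variables. All transitions have positive probability, so the steady-state distribution is unique. Another convention suspends regulation whenever some gene is perturbed. We do not treat it, because for fixed $p$ and large $N$ regulation would almost never act.

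The network is known except for one number $\theta$, and $\pi_\theta$ denotes its steady-state distribution.

### 2.1. Two models of uncertainty

*Uncertain perturbation probability.* All the $f_i$ are known, and $p=\theta\in[p_*,1/200]$.

*Uncertain entry.* The probability $p\in[p_*,1/200]$ is known. For one gene without regulators, $f_i$ is replaced at each step by a fresh Bernoulli$(\theta)$ variable, where $\theta\in[0,1]$. This is the kind of uncertainty used in [1, Section 6.3].

### 2.2. The RML and MAP classifiers

The feature vector is the state of all $N$ genes. The labels $y=0,1$ are equally likely, and the sample has $n$ independent points from each. The labels share the network, but each has its own parameter.

Let $\Pi^y$ be a finite class of distributions, with average $\overline\pi^y$, and let $u_x^y$ count the sample points with state $x$ and label $y$. The classifiers of [1] output 1 when $\hat\pi^1(x)\ge\hat\pi^0(x)$. For RML,

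$$\hat\pi^y(x)=\frac{(1-\lambda_y)u_x^y+\lambda_y\overline\pi^y(x)}{(1-\lambda_y)n+\lambda_y},\qquad\lambda_y\in[0,1].\tag{2}$$

For MAP, $\hat\pi^y$ is a member of $\Pi^y$ with maximum likelihood.

## 3. Universality of the uncertainty class

A *linear-space class* is specified by a Turing machine with fair coins and, for each $m$, an advice string of length $O(m)$. On input $\sigma\in\{0,1\}^m$, the machine uses $O(m)$ cells and at most $2^{O(m)}$ steps, and outputs a string in $\{0,1\}^m$. We write $\nu_\sigma$ for the law of the output.

**Theorem 1 (Universality).** *For every linear-space class there are constants $c_0>0$ and $L$ such that the following holds in either model of Section 2.1. For all large $N$, with $m=\lfloor c_0N\rfloor$, there is a network on $N$ genes such that every interval $I$ of length $2^{-m}$ in the parameter range contains points $\theta_\sigma$, $\sigma\in\{0,1\}^m$, with*

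$$\|\pi_{\theta_\sigma}-\nu_\sigma^{\otimes L}\Phi\|\le2^{-m},\qquad\|\pi_{\theta_\sigma}\Psi-\nu_\sigma^{\otimes L}\|\le2^{-m}.\tag{3}$$

*Here $\Phi$ and $\Psi$ are kernels that do not depend on $\sigma$.*

*Proof.* See Appendix A. □

The second inequality says that $L$ draws from $\nu_\sigma$ can be recovered from one steady-state observation. The first says that the observation contains essentially nothing else about $\sigma$, even in its pattern of perturbed genes.

The restriction to linear space is natural. Every row of the transition matrix dominates $(2p_*)^N$ times the uniform distribution. Hence, given read-only access to the network and its parameters, simulating $2^{O(N)}$ steps samples the steady state to exponential accuracy in work space $O(N)$.

The construction has three main parts.

1. The tape of the machine is stored in a constant-rate expander code with a large symmetry group. Codewords can be added, translated and compared by local operations.
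2. To read a tape cell, the network copies the tape and randomly toggles all *other* cells until they are blank. One comparison then reveals the cell.
3. An alarm, triggered by the noise itself, restarts the computation. The time between alarms is much longer than the computation and much shorter than the lifetime of the code.

## 4. Lower bounds for the true error

### 4.1. Finite uncertainty classes

**Theorem 2 (True Error of RML and MAP).** *There is $c>0$ such that, in either model and for all large $N$, some network on $N$ genes has the following property. Let $I$ be any interval of length $2^{-cN}$ in the parameter range, and let $\Pi^0,\Pi^1$ be any finite classes of distributions. Then there are $\theta^0,\theta^1\in I$ such that, for the label-conditional distributions $\pi_{\theta^0},\pi_{\theta^1}$, the Bayes error is at most $2^{-cN}$ and:*

*(a) For every sample with $n\le2^{cN}$ and all $\lambda_0,\lambda_1$, the RML classifier has true error at least $1/2-2^{-cN}$.*

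*(b) If $|\Pi^0|,|\Pi^1|\le2^{cN}$, then for every sample of any size the MAP classifier has true error at least $1/2-2^{-cN}$.*

*Proof.* See Appendix B. □

The classes may be designed with full knowledge of the network and of $I$. Since (a) holds for each sample and each $\lambda_y$, it covers all three tuning methods of [1].

### 4.2. Heterogeneous specimens

Suppose now that each specimen has its own value of $\theta$, constant in time and drawn from an unknown law $\mu^y$ on a known interval $I$. The label-conditional distributions are then the weighted averages $\int\pi_\theta\,d\mu^y(\theta)$ of the uncertainty class.

**Theorem 3 (True Error of an Arbitrary Rule).** *There is $c>0$ such that, in either model and for all large $N$, some network on $N$ genes has the following property. For every interval $I$ of length $2^{-cN}$ in the parameter range, every $n\le2^{cN}$ and every classification rule, there are laws $\mu^0,\mu^1$ on $I$ for which the Bayes error is at most $2^{-cN}$ and the expected true error of the rule is at least $1/2-2^{-cN}$.*

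*Proof.* See Appendix B. □

This applies in particular to the optimal Bayesian classifiers of [3, 4], with any prior. The histogram rule, which uses no prior knowledge, has expected excess error $O(\sqrt{2^N/n})$. Thus, in the worst case, knowing every truth table improves only the constant in the exponent of the required sample size.

## 5. Comparison to upper bounds

Call a set of parameter values an *$\eta$-net* if every $\pi_\theta$ is within $\eta$ of the steady-state distribution at one of these values.

**Theorem 4 (Size of a Net).** *Let $0<\eta<1$.*

*(a) In either model, every network has an $\eta$-net with at most $N4^N/\eta+1$ points.*

*(b) Let $p=\theta$. Suppose that $p$ ranges over $[1/3,1/2]$, or that it ranges over $[p_*,1/2]$ and each gene has at most one regulator. Then an evenly spaced grid of $K=O(\eta^{-1}\sqrt{N\log(2N/\eta)})$ points is an $\eta$-net. Moreover, for heterogeneous specimens some rule has expected excess error at most $2\eta+O(\sqrt{K/n})$.*

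*Proof.* See Appendix C. □

Theorem 1, applied to point masses $\nu_\sigma$, gives $2^m$ steady states at mutual distance at least $1-2^{1-m}$. Together with (a), this shows that the worst-case size of a $1/4$-net is $2^{\Theta(N)}$. Part (b) shows that, for an uncertain perturbation probability, neither the second regulator nor an upper limit on $p$ can be dropped.

## 6. Conclusion

Sparse regulation, constant noise and a one-dimensional parameter do not by themselves make a steady-state uncertainty class tractable. A guarantee for the method of [1] on large networks needs a further assumption, such as rapid mixing.

The results are worst-case and asymptotic. Our networks mix exponentially slowly, one of their genes regulates a constant fraction of the others, and the constants $c$ and $c_0$ are very small. Nothing is claimed about the nine-gene NF-κB model, in which the labels also share their parameters. We leave open whether Theorem 1 holds with bounded out-degree, and what happens for $1/200<p<1/3$.

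## Appendix A. Proof of Theorem 1

The network has a gene $z$ without regulators. In the first model its function is the constant 0, and in the second it carries the uncertain entry. Its successive values are independent Bernoulli$(\varphi)$ variables, with $\varphi=\theta$ or $\varphi=p+(1-2p)\theta$, respectively. In both cases $\varphi\in[p_*,1-p_*]$.

Assume that $m$ is large. As $\theta$ ranges over $I$, $\varphi$ covers an interval $[\varphi_0,\varphi_0+2^{-6m}]$ with $\varphi_0$ a multiple of $2^{-6m}$. Reading $\sigma$ as an integer below $2^m$, define $\theta_\sigma$ by

$$\varphi=\varphi_0+2^{-7m}\sigma.\tag{A.1}$$

### A.1. A code with symmetries

We use an expander code [13] with Zémor's decoder [14]. Building such codes on Cayley graphs to obtain symmetry goes back to Kaufman and Wigderson [15].

**Lemma 1.** *There are constants $D$ and $\delta\in(0,1/100)$ such that, for each $m\ge2$, there is a group $G$ of order $h\in[m,3^8m]$ and a list $S$ of $D$ elements of $G$, closed under inverses, with the following properties. Put $\ell=Dh$.*

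*(i) $G$ can be ordered as $g_1,\dots,g_h$ with $g_{j+1}\in Sg_j$.*

*(ii) There is a map $\mathrm{Enc}$ from subsets of $G$ to $\{0,1\}^\ell$ with $\mathrm{Enc}(A\triangle A')=\mathrm{Enc}(A)\oplus\mathrm{Enc}(A')$. The word $\mathrm{Enc}(sA)$ is obtained from $\mathrm{Enc}(A)$ by a coordinate permutation depending only on $s$. Distinct sets have encodings at distance at least $4\delta\ell$.*

*(iii) For each $\gamma>0$, some map $\mathrm{Dec}$ fixes every $\mathrm{Enc}(A)$ and sends every word within $\delta\ell$ of $\mathrm{Enc}(A)$ to a word within $\gamma\ell$ of it.*

*(iv) For each $\gamma>0$, there are weighted averages $a_1(x),\dots,a_\ell(x)$ of the coordinates of $x\in\{0,1\}^\ell$ such that, for every $x$, all but at most $\gamma\ell$ of them differ from the density of $x$ by less than $\gamma$.*

*Each bit of $\mathrm{Dec}(x)$ and each $a_i(x)$ depends on a number of coordinates bounded in terms of $\gamma$ alone.*

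*Proof.* Let $G$ be the kernel of $SL_3(\mathbb Z/3^k)\to SL_3(\mathbb Z/3)$, which has order $3^{8(k-1)}$, for a suitable $k$. It is a quotient of the kernel $\Gamma$ of $SL_3(\mathbb Z)\to SL_3(\mathbb Z/3)$. The group $\Gamma$ has property (T), so the Cayley graphs of its finite quotients, with respect to a fixed finite symmetric generating set $S_0\ni1$, have a uniform spectral gap [16, Chapter 3].

Let $S=(s_1,\dots,s_D)$ list all products of $t$ elements of $S_0$. For a large constant $t\ge3$, the operator
$$\mathcal Af(g)=D^{-1}\sum_jf(gs_j)$$
has norm at most $\kappa$ on functions of mean zero, where $\kappa$ is as small as we wish. The vertices of any finite connected graph can be ordered so that consecutive ones are at distance at most 3 [17]. This gives (i).

Index the coordinates by pairs $(g,j)$. For (iv), average $x$ over $j$ and apply $\mathcal A$ until the variance is at most $\gamma^3$. Let $a_{(g,j)}(x)$ be the resulting value at $g$, and use Chebyshev's inequality.

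Put $\beta=1/30$. For large $D$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C_0$ of length $D$ and distance at least $\beta D$, defined by $k_0\le D/4$ parity checks. View $(g,j)$ as an edge from a left vertex $g$ to a right vertex $gs_j$. Let $\mathcal C$ consist of the words whose $D$ bits at every vertex, ordered by $j$, lie in $\mathcal C_0$.

One decoding round replaces the bits at each left vertex by a nearest word of $\mathcal C_0$, and then does the same on the right. Consider a word at distance $e\le\beta^2\ell/8$ from a codeword. After the left phase, all errors lie at a set $V$ of left vertices with
$$|V|\le2e/(\beta D)\le\beta h/4.$$
A right vertex is then decoded wrongly only if at least a fraction $\beta/2$ of its edges lead to $V$. By Chebyshev's inequality there are at most $16\kappa^2|V|/\beta^2$ such vertices. For small $\kappa$, at most $32\kappa^2e/\beta^3\le e/2$ errors remain.

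Set $\delta=\beta^2/32$. A bounded number of rounds gives (iii) for all codewords. Since a round fixes codewords, a nonzero codeword must have weight greater than $\beta^2\ell/8=4\delta\ell$.

Finally, the parity checks commute with left multiplication by $G$. Hence $\mathcal C$ is the kernel of a module homomorphism $\mathbb F_2[G]^D\to\mathbb F_2[G]^{2k_0}$. As $|G|$ is odd, these modules are semisimple by Maschke's theorem. A simple module of multiplicity $b$ in $\mathbb F_2[G]$ therefore has multiplicity at least $(D-2k_0)b\ge b$ in $\mathcal C$. So $\mathbb F_2[G]$ embeds in $\mathcal C$ as a module. Identifying subsets of $G$ with elements of $\mathbb F_2[G]$ gives (ii). □

### A.2. Computing with comparisons

A *register automaton* has finitely many control states and finitely many registers, each holding a subset of $G$. In one step it reads an input bit and observes which pairs of registers are equal. It then changes its control state and replaces each register by a set $A$, $sA$ or $A\triangle A'$, where $A,A'$ are current register contents and $s\in S$. In the halting state nothing changes. The transition table is independent of $m$, but the initial register contents may depend on $m$.

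**Lemma 2.** *There is a register automaton with distinct halting configurations $c_o$, $o\in\{0,1\}^m$, and a time $T_0=2^{O(m)}$, with the following property. If the inputs are independent Bernoulli$(\varphi)$ variables with $\varphi$ as in (A.1), then at every time $t\ge T_0$ the law of the configuration is within $2^{-2m}$ of the law of $c_o$, $o\sim\nu_\sigma$.*

*Proof.* Two registers permanently hold $\emptyset$ and $\{1\}$. Fair bits are obtained in constant expected time by von Neumann's device of reading pairs of inputs until the two differ.

Given registers $A$ and $H=\{g\}$, the automaton decides whether $g\in A$ as follows. Set $W\leftarrow A$ and $U\leftarrow\{1\}$, and repeat:

- If $W=\emptyset$, answer no. If $W=H$, answer yes.
- Otherwise choose uniformly among $D+1$ commands: $U\leftarrow s_jU$ for $j\le D$, or "if $U\ne H$, then $W\leftarrow W\triangle U$."

Membership of $g$ in $W$ never changes, so the answer is correct. From any position, some sequence of at most $3h$ commands walks along the ordering of Lemma 1(i) and clears $W\setminus\{g\}$. The expected time is therefore $2^{O(m)}$.

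We can now simulate a Turing machine with cells $g_1,\dots,g_h$ and a fixed number of binary tracks. Each track is a register, and $H$ marks the head. Reading is a membership test, and writing takes a symmetric difference with $H$ when needed. For each $s\in S$ and each direction, a constant register holds $\{g_j:g_{j\pm1}=sg_j\}$. Membership tests on these registers find an $s$ that moves the head. Since $h\ge m$, a fixed number of tracks accommodates space $O(m)$, including the advice and a marker for $m$.

The simulated machine counts the ones among $2^{16m}$ fresh inputs and rounds their frequency to the nearest multiple of $2^{-7m}$. By Hoeffding's inequality, the last $m$ digits equal $\sigma$ except with probability at most $2\exp(-2^{2m-1})$. The machine then samples $o$ from $\nu_\sigma$, erases the rest of its tape and returns its head to $g_1$. The automaton clears its scratch registers and halts, in a configuration that depends only on $o$. The expected total time is $2^{O(m)}$, and Markov's inequality gives $T_0$. □

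### A.3. Local rules

We next describe a system of Boolean *units*, arranged in blocks of size $\ell$. There are $B$ *machine blocks*, one for each register and one for each bit of the control state. A configuration is encoded by applying $\mathrm{Enc}$ to each register and repeating each control bit $\ell$ times. One further block is the *alarm*, whose density we denote by $\alpha$. There are $M=(B+1)\ell=O(m)$ units in all.

Put $\Lambda=\log_2(1/p_*)$ and $\rho=\delta/(8\Lambda)$, and let $\gamma\le\rho/4$. Each unit has a *target* for its next value, which is a function of $z$ and of boundedly many units. For a unit at position $i$, it is defined as follows.

- An alarm unit has target 1 exactly when $\rho\le a_i(\text{alarm})\le1-\rho$.
- If $a_i(\text{alarm})\ge1/2$, the target of a machine unit is its bit in the encoded initial configuration.
- Otherwise, the machine unit reads a control block $x$ as 1 when $a_i(x)\ge1/2$. It regards register blocks $x,x'$ as equal when $a_i(x\oplus x')<2\delta$. It looks up the instruction for these readings and the input $z$, and its target is its own bit of the result. For a register, this is bit $i$ of $\mathrm{Dec}(x)$, of a permutation of $\mathrm{Dec}(x)$, or of $\mathrm{Dec}(x)\oplus\mathrm{Dec}(x')$. Invalid readings give target 0.

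**Lemma 3.** *Let $C_1=B(B^2+B+3)$.*

*(a) If $\rho+\gamma\le\alpha\le1-\rho-\gamma$, the alarm targets have density at least $1-\gamma$. If $\alpha\le\rho-\gamma$ or $\alpha\ge1-\rho+\gamma$, they have density at most $\gamma$.*

*(b) If $\alpha\ge1-\delta$, the machine targets are within $C_1\gamma\ell$ of the encoded initial configuration.*

*(c) If $\alpha\le\delta$ and the machine blocks are within total distance $\delta\ell$ of an encoded configuration, the machine targets are within $C_1\gamma\ell$ of the encoding of its successor under the input $z$.*

*Proof.* Parts (a) and (b) follow directly from Lemma 1(iv). In (c), $x\oplus x'$ has density at most $\delta$ for equal registers and at least $3\delta$ for unequal ones. Hence at most $(1+B+B^2)\gamma\ell$ positions misread the alarm, a control bit or a comparison. By Lemma 1(ii) and (iii), the other positions contribute at most $2\gamma\ell$ errors per block. □

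### A.4. Reduction to two regulators

The next lemma uses von Neumann's restoration [6], in the two-input form studied by Evans and Pippenger [18].

**Lemma 4.** *For all $k$ and $\xi>0$ there is $L$ such that every Boolean function $f$ of at most $k$ variables has a formula of two-input gates, with all leaves at depth $L$, with the following property. Suppose that the gates are flipped independently with probability $p\le1/200$. On every input $x$, the output is wrong with probability in $[p,4p]$, and its law dominates $1-\xi$ times a law depending only on $p$ and $f(x)$.*

*Proof.* A *restoration* combines four independent copies of a subformula as $(v_1\wedge v_2)\vee(v_3\wedge v_4)$. If the correct value is $v$ and each copy errs with probability $e$, the result errs with probability $R_v(e)$, where

$$R_0(e)=p+(1-2p)(2b_0-b_0^2),\qquad b_0=p+(1-2p)e^2,$$
$$R_1(e)=p+(1-2p)b_1^2,\qquad b_1=p+(1-2p)(2e-e^2).$$

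For $e\le9p$ we have $R_0(e)\le3p+162p^2\le4p$ and $R_1(e)\le p+361p^2\le4p$. Both values are at least $p$.

Start from formulas of a common depth, padding leaves by $x=x\wedge x$. Working upward, follow every gate by a restoration. A gate whose inputs err with probability at most $4p$ errs with probability at most $9p$, so the bound $4p$ is preserved.

On $[0,4p]$, both maps $R_v$ have derivative between 0 and $36p<1/2$. After $j$ further restorations, the error probability is thus within $4p\,2^{-j}$ of the fixed point of $R_{f(x)}$, which lies in $[p,4p]$. It suffices to take $2^{2-j}\le\xi$. □

Represent each unit by $2r-1$ genes, and define its value as their majority. These genes and $z$ form *layer 0*. Each gene of a unit is the root of its own formula from Lemma 4, which computes the unit's target from layer 0. Formulas for the alarm read only alarm genes. The internal gates are also genes, and those at height $l$ form layer $l$, for $1\le l<L$.

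Every gene has at most two regulators, lying in the preceding layer modulo $L$. Once the constants below are fixed, there are $O(m)$ genes. Choose $c_0$ so that there are at most $N$, and pad layer 0 with unused constant genes.

Observed every $L$ time steps, layer 0 is a Markov chain. From now on, a *step* means a step of this chain. Write $P_\sigma$ for its transition matrix at $\theta_\sigma$, and $\mu_\sigma$ for its stationary law.

Say that a unit *flips* if its new value differs from its target. Given the current state, units flip independently, each with probability between $p^r\ge2^{-\Lambda r}$ and $\binom{2r-1}{r}(4p)^r\le2^{-r}$. Therefore

$$\Pr(\text{at least }k\text{ flips})\le2^{M-rk},\tag{A.2}$$
$$\Pr(\text{exactly a given set of }k\text{ units flips})\ge2^{-\Lambda rk}(1-2^{-r})^M.\tag{A.3}$$

The constants $D,\delta,B,\rho$ and the bound on $T_0$ are already fixed. We choose the others in this order.

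1. Take $r$ so large that $(1-2^{-r})^M\ge2^{-m/4}$ and that each quantity below of the form $2^{O(m)-r\rho\ell/4}$ is at most $2^{-2m}$. This is possible because $\ell\ge m$ and those $O(m)$ terms do not depend on $r,\gamma,\xi$.
2. Take $\gamma\le\rho/4$ so small that $C_1\gamma\le\delta/2$ and $2\Lambda rC_1\gamma\ell\le m/4$. By (A.3), every pattern of at most $2C_1\gamma\ell$ flips then has probability at least $2^{-m/2}$.
3. Take $\xi$ so small that $(1-\xi)^{2rM}\ge2^{-m/2}$.

Put $\omega=2^{M-r\rho\ell/4}$.

### A.5. The steady state contains the output

Let $Z$ be the set of layer-0 states with $\alpha\le\rho/2$. Let $\mathcal H_o\subset Z$ consist of those whose machine blocks are within $\delta\ell$ of the encoding of $c_o$. These sets are disjoint by Lemma 1(ii). Define $\mathrm{out}(x)=o$ on $\mathcal H_o$, and $\mathrm{out}(x)=\bot$ elsewhere.

**Lemma 5.** *Under $\mu_\sigma$, the law of $\mathrm{out}$ is within $O(2^{-2m})$ of $\nu_\sigma$.*

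*Proof.* Let $(Y_t)_{t\in\mathbb Z}$ be the stationary chain. Call a time *loud* if $\alpha>\delta$ at that time.

*The chain is rarely outside $Z$.* By Lemma 3(a), leaving $Z$ takes at least $\rho\ell/4$ flips, so it has probability at most $\omega$ per step.

From any state, the chain is in $Z$ three steps later with probability at least $2^{-3m/2}$. Indeed, at most $\gamma\ell+1$ flips in the first step place $\alpha$ at distance at least $\gamma$ from both $\rho$ and $1-\rho$. One step without flips then gives $\alpha\le\gamma$ or $\alpha\ge1-\gamma$, and a second gives $\alpha\le\gamma$. By stationarity,
$$2^{-3m/2}\Pr(Y_0\notin Z)\le\Pr(Y_0\notin Z,Y_3\in Z)=\Pr(Y_0\in Z,Y_3\notin Z)\le3\omega.$$
Hence $Y_t\in Z$ for all $t\in[-T_0-1,0]$, except with probability $2^{O(m)-r\rho\ell/4}$.

*The alarm rings before the code fails.* From any state, at most $2\rho\ell$ flips make $\alpha\ge\rho+\gamma$. If the resulting time is not loud, one step without flips makes the next time loud. By (A.3), and since $2\Lambda\rho=\delta/4$, one of the next two times is loud with probability at least $q=2^{-r\delta\ell/4-m}$.

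Put $T_1=2\lceil2m/q\rceil$. The interval $[-T_1,0]$ contains a loud time except with probability $e^{-2m}$. By (A.2), the probability that some step in this interval has more than $\delta\ell/2$ flips is at most
$$T_12^{M-r\delta\ell/2}\le2^{O(m)-r\delta\ell/4}\le2^{O(m)-r\rho\ell/4}.$$

*The last alarm restarts the machine.* Let $t^*$ be the last loud time up to time 0. With probability $1-O(2^{-2m})$, we have $Y_0\in Z$ and $-T_1\le t^*<-T_0-1$, and every step from $t^*$ to 0 has at most $\delta\ell/2$ flips.

On this event, $\alpha\ge1-\delta$ at time $t^*$. Otherwise Lemma 3(a) would give $\alpha\ge1-\gamma-\delta/2$ at time $t^*+1$, which would then be loud. By Lemma 3(b), the machine at time $t^*+1$ is within $C_1\gamma\ell+\delta\ell/2\le\delta\ell$ of the encoded initial configuration. By Lemma 3(c) and induction, it remains until time 0 within $\delta\ell$ of the encoded configuration of the automaton started at time $t^*+1$ with inputs $z$.

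The alarm genes evolve independently of $z$, so $t^*$ is independent of the input sequence. Lemma 2, applied conditionally on $t^*$, completes the proof. □

### A.6. The steady state contains nothing else

Let $P_0$ be the transition matrix at $\sigma=0$, and put $T=2^{2m}$. Fix a state $x_o\in\mathcal H_o$ for each $o$, and let $Q_o=P_0^T(x_o,\cdot)$.

**Lemma 6.** $\|\mu_\sigma-\sum_o\nu_\sigma(o)Q_o\|=O(2^{-2m})$.

*Proof.* Call the unit values *ideal* if the alarm is zero and the machine blocks encode $c_o$ exactly. By Lemma 3, the targets at any $x\in\mathcal H_o$ differ from the ideal values in at most $C_1\gamma\ell$ machine units and $\gamma\ell$ alarm units. Leaving $\mathcal H_o$ therefore takes at least $\rho\ell/4$ flips and has probability at most $\omega$. Also, the next unit values are ideal with probability at least $2^{-m/2}$.

If the unit values are ideal, so are the targets: the halting state is read correctly at every position, and $\mathrm{Dec}$ fixes codewords. By Lemma 4, the law of the following layer-0 state then dominates $(1-\xi)^{2rM}$ times a product law $\tau_o$ that does not depend on the current state. Thus
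$$P_0^2(x,\cdot)\ge2^{-m}\tau_o\qquad\text{for all }x\in\mathcal H_o.$$

Two copies of the chain can consequently be coupled to meet with probability at least $2^{-m}$ in each pair of steps, as long as both remain in $\mathcal H_o$. Hence, for $x\in\mathcal H_o$,
$$\|P_0^T(x,\cdot)-Q_o\|\le(1-2^{-m})^{T/2}+2T\omega=O(2^{-2m}).$$
By Lemma 5, $\mu_\sigma P_0^T$ is within $O(2^{-2m})$ of $\sum_o\nu_\sigma(o)Q_o$.

Finally, (A.1) and a gene-by-gene coupling show that corresponding rows of $P_\sigma$ and $P_0$ are within $N2^{-6m}$ of each other. So $\mu_\sigma=\mu_\sigma P_\sigma^T$ is within $TN2^{-6m}=O(2^{-2m})$ of $\mu_\sigma P_0^T$. □

It remains to pass to the whole network. Let $K_l^\sigma$ be the kernel that propagates a state of layer 0 to layer $l$, with $K_0^\sigma$ the identity. Each layer is updated from the preceding one with independent noise. The product
$$\bigotimes_{l=0}^{L-1}\mu_\sigma K_l^\sigma$$
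is therefore stationary for (1), and so equals $\pi_{\theta_\sigma}$. Propagating any factor onward to layer 0 returns $\mu_\sigma$. Each propagation kernel changes by at most $N2^{-6m}$ when $\sigma$ is replaced by 0.

Let $\Phi$ send $(o_0,\dots,o_{L-1})$ to $\bigotimes_lQ_{o_l}K_l^0$. Let $\Psi$ propagate each layer independently to layer 0, using $\sigma=0$, and apply $\mathrm{out}$, replacing $\bot$ by a fixed string. By Lemmas 5 and 6, both distances in (3) are $O(L2^{-2m})$, which is at most $2^{-m}$ for large $m$. □

## Appendix B. Proof of Theorems 2 and 3

In both proofs $c$ is a sufficiently small constant. In particular, $I$ contains an interval of length $2^{-m}$.

### B.1. Finite uncertainty classes

Write $\sigma=(w,y)$ with $w\in\{0,1\}^{m-1}$. Let $\nu_{w,y}$ be the law of $(u,\langle w,u\rangle\oplus y)$, where $u$ is uniform on $\{0,1\}^{m-1}$. Apply Theorem 1 to this class, and give label $y$ the parameter $\theta_{(w,y)}$, with $w$ to be chosen. The laws $\nu_{w,0}$ and $\nu_{w,1}$ have disjoint supports, so by (3) the Bayes error is at most $2^{-m}$.

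For a set $A$ of states, put
$$\Delta_w(A)=(\nu_{w,1}^{\otimes L}\Phi)(A)-(\nu_{w,0}^{\otimes L}\Phi)(A).$$
By (3), the classifier that outputs 1 on $A$ has true error at least $\frac12-\frac12|\Delta_w(A)|-2^{-m}$.

Let $\chi_w(u,v)=(-1)^{v+\langle w,u\rangle}$. Relative to the uniform law, $\nu_{w,y}^{\otimes L}$ has density $\prod_l(1+(-1)^y\chi_w(o_l))$. The difference of the two densities is
$$-2\sum_{|J|\text{ odd}}\ \prod_{l\in J}\chi_w(o_l).$$
These functions are orthogonal for distinct $w$ and have squared norm $2^{L+1}$. Bessel's inequality, applied to $\Phi(\cdot,A)$, gives $\sum_w\Delta_w(A)^2\le2^{L+1}$. Thus, for any family of at most $2^{m/2+2}$ sets, some $w$ satisfies

$$|\Delta_w(A)|=O(2^{-m/4})\quad\text{for every }A\text{ in the family}.\tag{B.1}$$

By (2), outside the sample the RML classifier agrees with a set $\{x:b_1\overline\pi^1(x)\ge b_0\overline\pi^0(x)\}$ for some $b_0,b_1\ge0$. These sets are totally ordered by inclusion. Let $Q$ be the image of the uniform law under $\Phi$. We can select at most $2^{m/2}+1$ of the sets so that each of the others differs from a selected one in $Q$-measure at most $2^{-m/2}$.

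Put the selected sets in the family. Under the assumption of (b), add the at most $|\Pi^0||\Pi^1|\le2^{m/2}$ possible MAP decision sets. Choose $w$ as in (B.1). This proves (b).

Since $\nu_{w,y}^{\otimes L}\Phi\le2^LQ$, the bound (B.1) extends to the whole ordered collection. Every transition probability, and hence every steady-state probability, is at most $(1-p_*)^N$. The decisions at sample points therefore change the error by at most $2n(1-p_*)^N$. This proves (a). □

### B.2. Heterogeneous specimens

Apply Theorem 1 with $\nu_\sigma$ the point mass at $\sigma$. Choose independent fair bits $b_w$ for $w\in\{0,1\}^{m-1}$. Let a specimen with label $y$ draw $w$ uniformly and take the parameter $\theta_{(w,\,b_w\oplus y)}$. For fixed $(b_w)$, the string $\sigma$ determines the label, so by (3) the Bayes error is at most $2^{-m}$.

With probability at least $1-2n/2^{m-1}$, the test specimen's $w$ occurs in no training specimen. Given this event, its label is independent of the training sample and its own state taken together, because $b_w$ is an unused fair bit. The error averaged over $(b_w)$ is therefore at least $\frac12-n2^{1-m}$, and some choice of $(b_w)$ gives at least this error. □

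## Appendix C. Proof of Theorem 4

(a) We follow the rational-function argument of [5]. Transition probabilities are polynomials in $\theta$ of degree at most $N$. By Cramer's rule, $\pi_\theta(x)$ is a ratio of polynomials of degree at most $N2^N$. It therefore has at most $2N2^N$ intervals of monotonicity, and varies by at most 1 on each. Summing over $x$, the curve $\theta\mapsto\pi_\theta$ has length at most $N4^N$ in total variation. Place points along it at spacing $\eta$.

(b) Perturbation is equivalent to replacing a gene by a fair bit with probability $2p$. Run two copies of the network with the same replacements. The largest probability of disagreement at a gene is multiplied at each time step by at most $2(1-2p)\le2/3$ in the first case, and by at most $1-2p_*$ in the second. So after $t=O(\log(2N/\eta))$ time steps from the zero state, the law is within $\eta/4$ of $\pi_p$.

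That state is a fixed function of $Nt$ independent Bernoulli$(p)$ variables. Pinsker's inequality gives
$$\|\pi_p-\pi_{p'}\|\le\eta/2+O(\sqrt{Nt}\,|p-p'|),$$
which yields the grid $p_1,\dots,p_K$.

Every mixture of steady states is within $\eta$ of a mixture over the grid. Hence some decision set $\{x:\sum_jb_j\pi_{p_j}(x)\ge0\}$, with real coefficients $b_j$, has excess error at most $2\eta$. These sets have VC dimension at most $K$. For each label, the expected largest deviation of their empirical probabilities from the true ones is thus $O(\sqrt{K/n})$ [19, Chapters 3 and 4]. Minimizing the empirical error over these sets proves the claim. □

## References

[1] M. Shahrokh Esfahani, J. Knight, A. Zollanvari, B.-J. Yoon, E. R. Dougherty, Classifier design given an uncertainty class of feature distributions via regularized maximum likelihood and the incorporation of biological pathway knowledge in steady-state phenotype classification, Pattern Recognition 46 (2013).

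[2] J. Knight, A. Datta, E. R. Dougherty, Generating stochastic gene regulatory networks consistent with pathway information and steady-state behavior, IEEE Transactions on Biomedical Engineering 59 (2012).

[3] L. Dalton, E. R. Dougherty, Optimal classifiers with minimum expected error within a Bayesian framework, Part I: Discrete and Gaussian models, Pattern Recognition 46 (2013).

[4] S. Boluki, M. Shahrokh Esfahani, X. Qian, E. R. Dougherty, Incorporating biological prior knowledge for Bayesian learning via maximal knowledge-driven information priors, BMC Bioinformatics 18, Suppl. 14 (2017) 552.

[5] S. Aaronson, A. Drucker, Advice coins for classical and quantum computation, arXiv:1101.5355 (2011).

[6] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, 1956.

[7] P. Gács, Probabilistic cellular automata with Andrei Toom, arXiv:2306.13226 (2023).

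[8] D. Spielman, Highly fault-tolerant parallel computation, Proceedings of the 37th IEEE Symposium on Foundations of Computer Science (1996).

[9] P. Gács, Reliable cellular automata with self-organization, Journal of Statistical Physics 103 (2001).

[10] M. G. Taylor, Reliable information storage in memories designed from unreliable components, Bell System Technical Journal 47 (1968).

[11] A. V. Kuznetsov, Information storage in a memory assembled from unreliable components, Problems of Information Transmission 9 (1973).

[12] J.-R. Chazottes, M. Hochman, On the zero-temperature limit of Gibbs states, Communications in Mathematical Physics 297 (2010).

[13] M. Sipser, D. Spielman, Expander codes, IEEE Transactions on Information Theory 42 (1996).

[14] G. Zémor, On expander codes, IEEE Transactions on Information Theory 47 (2001).

[15] T. Kaufman, A. Wigderson, Symmetric LDPC codes and local testing, Combinatorica 36 (2016).

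[16] A. Lubotzky, Discrete Groups, Expanding Graphs and Invariant Measures, Birkhäuser, 1994.

[17] M. Sekanina, On an ordering of the set of vertices of a connected graph, Publications of the Faculty of Science, University of Brno 412 (1960).

[18] W. Evans, N. Pippenger, On the maximum tolerable noise for reliable computation by formulas, IEEE Transactions on Information Theory 44 (1998).

[19] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, 2001.
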